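# The projection method without the extragradient step: an exact stability criterion for smooth monotone variational inequalities on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the basic projection method with a small constant step for a variational inequality whose mapping is monotone, with a locally Lipschitz Jacobian, on an open convex set containing the feasible set. For a polyhedral feasible set, a solution is stable for all small steps if the linearized projected flow at that solution has no nonconstant periodic trajectory, and it is unstable for all small steps otherwise. The Jacobian may be singular, the solution need not be isolated, and strict complementarity may fail. If solutions exist and none carries such a trajectory, the method converges from any bounded set of starting points once the step is small enough, and R-linearly under a local error bound. For $C^2$ mappings it suffices to test one solution. An example shows that the Lipschitz condition on the Jacobian cannot be replaced by a weaker modulus of continuity.

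**MSC:** 90C33; 65K15; 47H05

**Keywords:** variational inequality problem; projection method; extragradient-like method; stability; global convergence; R-linear convergence

## 1 Introduction

Let $K\subset R^n$ be nonempty, closed and convex. The variational inequality $\mathrm{VI}(F,K)$ asks for $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge 0,\quad \forall x\in K. \tag{1.1}$$

Its solution set is written $K^*$. The basic projection method, which goes back to Goldstein (see [1]) and Levitin and Polyak (see [2]), is

$$x^{k+1}=P_K[x^k-\alpha F(x^k)],\quad x^0\in K. \tag{1.2}$$

For saddle-point problems it is gradient descent-ascent. It can fail for monotone $F$, and Korpelevich (see [3]) repaired it with a second evaluation of $F$ at a predictor $\bar x^k$. Huang, Ma and Liu (see [4]) interpolated between the two methods by moving against the direction

$$(1-\theta)F(x^k)+\theta F(\bar x^k).$$

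Their theory needs $\theta>0$. They reported that $\theta=0$ sometimes works too, and left this for further study. Their corrector step length vanishes at $\theta=0$, so a step must be supplied, and a constant one gives (1.2). The question is thus on which monotone problems the extragradient step is needed at all.

The standard sufficient conditions for (1.2) are strong monotonicity and cocoercivity (see [5, 6]), or cocoercivity relative to a solution (see [7]). Other results change the method by using averaging, vanishing steps, negative steps or anchoring (see [8–11]). Eigenvalue arguments give local results for unconstrained problems when the Jacobian is nondegenerate, at least transversally to a manifold of solutions (see [12, 13]). They do not settle more degenerate cases, where stability normally depends on the nonlinear terms.

We show that for smooth monotone problems on polyhedra the nonlinear terms never affect stability at small steps. We work under the following assumption.

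**(A)** $F$ is monotone and has a locally Lipschitz Jacobian on an open convex set $U\supset K$, and $K^*\neq\emptyset$.

For polyhedral $K$, call a solution *rotation-free* if the linearized projected flow on its critical cone has no nonconstant periodic trajectory. For $K=R^n$ this means that $F'(x^*)$ has no nonzero purely imaginary eigenvalue; zero eigenvalues are allowed. Under (A) and for polyhedral $K$, we prove the following.

- A rotation-free solution is Lyapunov stable for all small $\alpha$. Every other solution is unstable for all small $\alpha$ (Theorems 3.1 and 3.2).
- If all solutions are rotation-free, (1.2) converges from any bounded set of starting points for small $\alpha$, and R-linearly under the error bound used in [4] (Theorem 3.3).
- If $F$ is $C^2$, either all solutions are rotation-free or none is (Theorem 3.4).

Theorem 3.5 gives convergence on arbitrary closed convex sets under additional conditions on $F$.

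The main tool is Lemma 3.1, which bounds the error made in replacing $F$ by the affine mapping with matrix $-F'(x^*)^T$, rather than $F'(x^*)$. Its proof is the classical gradient estimate for nonnegative functions (see [14]). We also use the description of limit sets of contraction semigroups by Dafermos and Slemrod (see [15]) and the classical idea of averaging. Holding and Lestas (see [16]) described the limiting oscillations of continuous-time saddle dynamics. Convergence of the continuous flow does not, however, imply stability of (1.2), as Example 4.2 shows.

Section 2 collects the preliminaries and a step rule. Section 3 proves the theorems, Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries and algorithm

Assumption (A) holds throughout Sections 2 and 3. We write $N_K$ and $T_K$ for the normal and tangent cones, and $C^\circ$ for the polar of a closed convex cone $C$. Thus $\nu\in N_C(h)$ means that $h\in C$, $\nu\in C^\circ$ and $\langle\nu,h\rangle=0$. For any iteration with step $\alpha$ we put

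$$u^k=(x^k-x^{k+1})/\alpha,\qquad s_k=\|u^k\|.$$

The *flow* of $\mathrm{VI}(F,K)$ is $-\dot x\in F(x)+N_K(x)$. It has a unique Lipschitz trajectory $\Phi_t(x)$ from each $x\in K$, the maps $\Phi_t$ are nonexpansive, and the rest points form $K^*$ (see [17]).

**Definition 2.1** A solution $x^*$ is *stable* for the step $\alpha$ if $\sup_k\|x^k-x^*\|\to0$ as $x^0\to x^*$ in $K$. Otherwise it is *unstable*. The *local error bound* holds if there are $\tau,\delta>0$ such that

$$\operatorname{dist}(x,K^*)\le\tau\|x-P_K[x-F(x)]\|$$

for every $x\in K$ at which the last norm is at most $\delta$.

For $\alpha\le1$ we have $\|x^k-P_K[x^k-F(x^k)]\|\le s_k$ (Lemma 2.4 in [4]). Given $x^*\in K^*$, put

$$M=F'(x^*),\quad \Sigma=\tfrac12(M+M^T),\quad C=T_K(x^*)\cap F(x^*)^\perp,\quad G(h)=F(x^*+h)-F(x^*).$$

Since $\Sigma$ is positive semidefinite, $\langle Mh,h\rangle=0$ implies $\Sigma h=0$, that is, $M^Th=-Mh$.

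**Definition 2.2** Let $K$ be polyhedral. A *rotation* at $x^*$ is a nonconstant periodic trajectory of

$$-\dot\xi\in M\xi+N_C(\xi). \tag{2.1}$$

The solution $x^*$ is *rotation-free* if there is none.

**Lemma 2.1** (Lemma 2E.4 in [18]) *If $K$ is polyhedral, then for all sufficiently small $h$ and $\nu$,*

$$\nu-F(x^*)\in N_K(x^*+h)\iff\nu\in N_C(h).$$

Consequently there is $\varepsilon>0$, independent of $\alpha\in(0,1]$, with two properties. First, if $\|x^k-x^*\|\le\varepsilon$ and $s_k\le\varepsilon$, then $x^{k+1}\in x^*+C$. Second, if $h^k=x^k-x^*\in C$ and $\|h^k\|\le\varepsilon$, then (1.2) coincides with

$$h^{k+1}=P_C[h^k-\alpha G(h^k)]. \tag{2.2}$$

For the second property, note that (2.2) moves $h^k$ by at most $\alpha\|G(h^k)\|$.

**Lemma 2.2** *Suppose that $F$ is monotone and $L$-Lipschitz on a set containing the iterates involved, and put $s_{-1}=\|F(x^0)\|$. Then*

$$s_k^2\le\langle F(x^k),u^k\rangle, \tag{2.3}$$

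$$s_{k+1}^2+2\langle F(x^k)-F(x^{k+1}),u^k\rangle\le(1+\alpha^2L^2)s_k^2, \tag{2.4}$$

*where the inner product in* (2.4) *is nonnegative. For every $y\in K$,*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\alpha\langle F(x^k),x^k-y\rangle+\alpha^2(1+\alpha^2L^2)s_{k-1}^2. \tag{2.5}$$

*If the hypothesis covers the whole sequence and $\sum_ks_k^2<\infty$, then $\{x^k\}$ converges to a solution.*

*Proof* The projection satisfies $\langle F(x^k)-u^k,y-x^{k+1}\rangle\ge0$ for $y\in K$. Taking $y=x^k$ gives (2.3). Put $t_k=2\langle F(x^k),u^k\rangle-s_k^2$, so that $t_k\ge s_k^2$ and $t_0\le s_{-1}^2$. Taking $y=x^{k+2}$ gives $\langle F(x^k),u^{k+1}\rangle\le\langle u^k,u^{k+1}\rangle$, whence

$$t_{k+1}\le\|u^k+F(x^{k+1})-F(x^k)\|^2.$$

Expanding the square proves (2.4), even with $t_{k+1}$ in place of $s_{k+1}^2$. The projection inequality also gives

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\alpha\langle F(x^k),x^k-y\rangle+\alpha^2t_k,$$

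and (2.5) follows.

If $\sum s_k^2<\infty$, then (2.5) shows that $\|x^k-y\|$ converges for every $y\in K^*$. Since $s_k\to0$, every cluster point is a solution. Taking one of them as $y$ completes the proof. □

The next lemma is a finite-dimensional form of the results in [15].

**Lemma 2.3** *Let $x^*\in K^*$. There are a closed convex set $\Omega$ with $K^*\subset\Omega\subset K$ and a skew-symmetric matrix $A$, vanishing on the orthogonal complement of $W=\operatorname{span}(\Omega-x^*)$, with the following properties.*

(a) *$\Omega-x^*$ is invariant under $e^{tA}$ for all real $t$, and $\Phi_t(x)=x^*+e^{-tA}(x-x^*)$ on $\Omega$.*

(b) *$\operatorname{dist}(\Phi_t(x),\Omega)\to0$ uniformly on bounded sets. In particular, periodic trajectories lie in $\Omega$.*

(c) *If $A=0$, every trajectory converges to a solution. If $A\ne0$, there is a nonconstant trajectory $z+a\cos\omega t+b\sin\omega t$ with $z\in K^*$.*

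(d) *If $K$ is a cone and $F$ is linear, then $\Omega$ is a cone.*

*Proof* By the Arzelà-Ascoli theorem, choose $t_j\to\infty$ with $t_{j+1}\ge3t_j$ and $\Phi_{t_j}\to\Psi$ locally uniformly. Along a subsequence of indices, $\Phi_{t_{j+1}-t_j}\to\Pi$ and $\Phi_{t_{j+1}-2t_j}\to\Xi$. Then $\Pi\Psi=\Psi$ and $\Pi=\Psi\Xi$, so $\Pi^2=\Pi$. The map $\Pi$ is nonexpansive and commutes with every $\Phi_t$. Its fixed point set $\Omega$ is therefore closed, convex and invariant, contains $K^*$, and satisfies (d).

The distance $\|\Phi_t(x)-\Phi_t(y)\|$ decreases to $\|\Pi x-\Pi y\|$. With $y=\Pi x$, Dini's theorem gives (b), and we also obtain the first part of (c) once (a) is known. On $\Omega$ the maps $\Phi_t$ are isometries fixing $x^*$. They therefore extend to a continuous semigroup $e^{-tA}$ of orthogonal maps of $W$. Since $e^{-(t_{j+1}-t_j)A}\to I$ along the subsequence, invariance holds for negative times too. This proves (a).

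If $A\neq0$, choose $\omega>0$ and $\xi\in\Omega-x^*$ whose component $\xi_\omega$ in $\ker(A^2+\omega^2I)$ is nonzero. Let $\xi_0$ be its component in $\ker A$. The long-time means of $e^{-tA}\xi$ with the nonnegative weights $1$ and $1+\cos\omega t$ are $\xi_0$ and $\xi_0+\xi_\omega/2$. Both lie in $\Omega-x^*$, which proves the second part of (c). □

**Lemma 2.4** *Consider a sequence of runs in which $\alpha\to0$ and $K\ni x^0\to\hat x$. Suppose that, for each fixed $T$, all late runs satisfy*

$$x^{k+1}=P_K[x^k-\alpha(F(x^k)+e^k)]\quad (k\alpha\le T),$$

*with $\max_{k\alpha\le T}\|e^k\|\to0$. Then $\max_{k\alpha\le T}\|x^k-\Phi_{k\alpha}(\hat x)\|\to0$.*

*If moreover $\Phi_t(\hat x)\to x^\infty$, then for each $\eta>0$ there is $T$ such that every late run has an index $k\le T/\alpha$ with $\|x^k-x^\infty\|\le\eta$ and $s_k\le\eta$.*

*Proof* For $y\in K$ we have $\|x^{k+1}-y\|^2\le\|x^k-y-\alpha(F(x^k)+e^k)\|^2$. Taking $y\in K^*$ shows inductively that late runs satisfy $\|x^k-y\|\le\|\hat x-y\|+1$ up to time $T$. Hence $s_k\le\|F(x^k)+e^k\|$ is bounded there, independently of $T$. Summing the same inequality shows that any uniform limit of the interpolated iterates satisfies $\langle\dot x+F(x),y-x\rangle\ge0$ for all $y\in K$, almost everywhere. Uniqueness gives the first claim.

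Given $\eta'>0$, choose $T$ so that late runs stay within $\eta'$ of $x^\infty$ during the time interval $[T-1,T+1]$. By (2.3) for the perturbed step,

$$\alpha s_k^2\le\langle F(x^\infty),x^k-x^{k+1}\rangle+\alpha\|F(x^k)+e^k-F(x^\infty)\|s_k.$$

The sum over $T-1\le k\alpha\le T$ is at most $c\eta'+o(1)$, with $c$ independent of $\eta'$. A small $\eta'$ gives the second claim. □

For polyhedral $K$, define the polyhedral cone

$$Z=\{z\in C: M^Tz\in C^\circ\}.$$

If $z\in Z$, then $\langle Mz,z\rangle\le0$, so $\Sigma z=0$ and $M^Tz=-Mz\in N_C(z)$. Conversely, every rest point of (2.1) lies in $Z$. Thus $Z$ is the solution set of $\mathrm{VI}(M,C)$. Hoffman's error bound (see [19]) gives $\kappa>0$ with

$$\operatorname{dist}(h,Z)\le\kappa\operatorname{dist}(M^Th,C^\circ),\quad\forall h\in C. \tag{2.6}$$

**Lemma 2.5** *Let $K$ be polyhedral. For each $r>0$ there is $R$ such that every $z\in Z$ admits $g\in Z$ with $\|z-g\|\le R$ and*

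$$\nu\in N_C(h),\quad\|(h,\nu)-(z,-Mz)\|\le r\quad\Longrightarrow\quad\nu+Mg\in N_C(h-g).$$

*Proof* Write $\hat z=(z,-Mz)$, and describe $C\times C^\circ$ by finitely many inequalities $\ell\ge0$, with linear forms $\ell$ of norm one. Let $g_i$ be finitely many generators of $Z$. Choose $\mu>0$ such that $\mu\ell(\hat g_i)\ge r$ whenever $\ell(\hat g_i)>0$. For $z=\sum\lambda_ig_i$ with $\lambda_i\ge0$, put $g=\sum\max\{\lambda_i-\mu,0\}g_i$. Then $\|z-g\|\le\mu\sum\|g_i\|=:R$.

For each $\ell$, either $\ell(\hat g)=0$ or $\ell(\hat z-\hat g)\ge r$. In both cases $\ell((h,\nu)-\hat g)\ge0$. Hence $h'=h-g\in C$ and $\nu'=\nu+Mg\in C^\circ$. Finally, $0=\langle\nu'-Mg,h'+g\rangle$ is a sum of four nonpositive terms, so $\langle\nu',h'\rangle=0$. □

**Lemma 2.6** *Let $K$ be polyhedral.*

(a) *If the flow of* $\mathrm{VI}(F,K)$ *has a nonconstant periodic trajectory, then no solution is rotation-free.*

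(b) *Fix $z_0$ in the relative interior of $Z$, and put $D=T_C(z_0)\cap(Mz_0)^\perp$. There is a rotation at $x^*$ if and only if there are $\omega>0$ and $a,b\in D\cap(-D)$, not both zero, such that*

$$Ma+\omega b\in D^\perp,\qquad Mb-\omega a\in D^\perp. \tag{2.7}$$

*Proof* (a) Fix any solution $x^*$ and write the trajectory as $x^*+\xi(t)$. By Lemma 2.3, $x^*+\lambda\xi(t)$ is a trajectory for $0<\lambda\le1$. For small $\lambda$, Lemma 2.1 gives $-\dot\xi-G(\lambda\xi)/\lambda\in N_C(\xi)$. Letting $\lambda\to0$ shows that $\xi$ is a rotation.

(b) Put $\eta(t)=a\cos\omega t+b\sin\omega t$. By Lemma 2.1 applied to $\mathrm{VI}(M,C)$ at $z_0$, the curve $z_0+\lambda\eta$ solves (2.1) for small $\lambda>0$ exactly when $-\dot\eta-M\eta\in N_D(\eta)$. A shift by half a period changes the sign of $\eta$. So this inclusion is equivalent to $a,b\in D\cap(-D)$ together with (2.7), and sufficiency follows.

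If a rotation exists, Lemma 2.3 gives a nonconstant trajectory $z+\eta$ with $z\in Z$. For small $\lambda$ we can write $z_0=\lambda z+(1-\lambda)z'$ with $z'\in Z$. The flow is affine on the convex set $\Omega$, so $z_0+\lambda\eta$ is a trajectory. This proves necessity. □

**Remark 2.1** If $C$ is a subspace, then $D=C$, and (2.7) says that $P_CM|_C$ has a nonzero purely imaginary eigenvalue. In general, taking inner products with $a$ and $b$ in (2.7) gives $a,b\in\ker\Sigma$ and $\langle Mb,a\rangle-\langle Ma,b\rangle>0$. Hence $x^*$ is rotation-free whenever

$$\langle Ma,b\rangle=0,\quad\forall a,b\in\ker\Sigma. \tag{2.8}$$

Our step thresholds are not explicit. The following rule avoids the need to know them.

**Algorithm 2.1** (Projection method with step halving)

Step 0. Choose $x^0\in K$, $\alpha>0$ and $\Theta>0$. Set $k:=0$.

Step 1. Compute $x^{k+1}$ by (1.2).

Step 2. If $\sum_{i=0}^k\|x^{i+1}-x^i\|^2>\Theta$, set $\alpha:=\alpha/2$ and $k:=0$. Otherwise set $k:=k+1$. Return to Step 1.

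## 3 Convergence analysis

We begin with the inequality on which the convergence results rest.

**Lemma 3.1** *For $y\in U$ and a compact set $X\subset U$, there is $\Lambda$ such that*

$$\|F(x)-F(y)+F'(y)^T(x-y)\|^2\le\Lambda\langle F(x)-F(y),x-y\rangle,\quad\forall x\in X. \tag{3.1}$$

*Proof* Let $w$ be the vector on the left and $q$ the inner product on the right. For some $r>0$ we have $F(y+z)=F(y)+F'(y)z+O(\|z\|^2)$ when $\|z\|\le r$. Monotonicity then gives

$$0\le\langle F(x)-F(y+z),x-y-z\rangle\le q-\langle w,z\rangle+c\|z\|^2,$$

with $c$ independent of $x\in X$. Enlarge $c$ so that $\|w\|\le2cr$ on $X$, and take $z=w/(2c)$. This yields $\|w\|^2\le4cq$. □

In particular, $w(h):=G(h)+M^Th$ satisfies $\|w(h)\|^2\le\Lambda\langle G(h),h\rangle$ near zero. We next show that, in the absence of rotations, only $w$ can sustain the speed of the iteration.

**Lemma 3.2** *Let $K$ be polyhedral and $x^*$ rotation-free. For every sufficiently large integer $j$, the iteration* (2.2) *with $\alpha\le j^{-3}$, $h^0\in C$ and $\|h^0\|\le j^{-3}$ satisfies $s_k\le2s_0$ for $k\le m:=\lceil j/\alpha\rceil$, and*

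$$s_m\le(1-1/j)s_0+j\|w(h^0)\|. \tag{3.2}$$

*Under the local error bound, the same holds with the last term omitted.*

*Proof* Let $L$ be a Lipschitz constant of $G$ near zero. We have $s_0\le L\|h^0\|$ and $m\alpha^2=O(j^{-2})$. Induction with (2.4) gives $\|h^k\|=O(j^{-2})$ and $s_k\le(1+o(1))s_i$ for $0\le i\le k\le m$, as $j\to\infty$. This proves the first assertion.

Suppose that (3.2), or its version under the error bound, fails for infinitely many $j$. For the corresponding runs, $s_0>0$ and $s_k/s_0\to1$ uniformly for $k\le m$. Put

$$y^k=h^k/s_0,\qquad v^k=u^k/s_0,\qquad p=(G(h^0)-Mh^0)/s_0.$$

We have $\|h^k-h^0\|=O(js_0)$, and $G'-M=O(j^{-2})$ on a ball containing these iterates. Hence

$$\nu^k:=v^k-G(h^k)/s_0=v^k-My^k-p+o(1)\in N_C(y^{k+1}). \tag{3.3}$$

From now on, $o(1)$ is uniform over $k\alpha\le T+1$ for each fixed $T\ge1$. We claim that

$$\operatorname{dist}(y^0,Z)=O(1),\qquad p=o(1). \tag{3.4}$$

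*Step 1: proof of* (3.4) *when* (3.2) *fails.* In this case $p+2\Sigma y^0=w(h^0)/s_0=o(1)$. Summing (2.4) and using $G'-M=O(j^{-2})$, we obtain

$$2\alpha\sum_{k<m}\langle\Sigma v^k,v^k\rangle\le1-s_m^2/s_0^2+O(j^{-1})=o(1).$$

The Cauchy-Schwarz inequality gives $\Sigma(y^k-y^0)=o(1)$. Thus (3.3) becomes

$$v^k+M^Ty^k+o(1)\in N_C(y^{k+1})\subset C^\circ. \tag{3.5}$$

By (2.6), $\operatorname{dist}(y^k,Z)\le2\kappa$ for large $j$. This proves the first half of (3.4), and it gives $\langle\Sigma y^k,y^k\rangle\le4\kappa^2\|\Sigma\|$.

Let $z=P_Z[y^0]$. For fixed $T$ the vectors $y^k-z$ are bounded. We compare (3.5) with $M^Tz\in N_C(z)$, using the monotonicity of $N_C$ and $\Sigma z=0$:

$$\|y^{k+1}-z\|^2-\|y^k-z\|^2\le-2\alpha\langle v^k,y^{k+1}-z\rangle\le2\alpha\big(\langle\Sigma y^k,y^k\rangle+o(1)\big).$$

With $N=\lfloor T/\alpha\rfloor$, it follows that $\|y^N-y^0\|\le c\sqrt T$ for large $j$, where $c$ is independent of $T$.

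Now average (3.5) over $k<N$. The mean of $v^k$ is $(y^0-y^N)/(N\alpha)$. By (2.6), the mean $\bar y\in C$ of the $y^k$ therefore satisfies

$$\operatorname{dist}(\bar y,Z)\le\kappa c/\sqrt T+o(1).$$

Since $\Sigma\bar y=\Sigma y^0+o(1)$ and $\Sigma$ vanishes on $Z$, we get $\limsup\|\Sigma y^0\|\le\|\Sigma\|\kappa c/\sqrt T$. As $T$ is arbitrary, $\Sigma y^0\to0$, and hence $p\to0$.

*Step 2: proof of* (3.4) *under the error bound.* There is a solution $x^*+\zeta$ with $\|h^0-\zeta\|\le\tau s_0$. Lemma 2.1 gives $-G(\zeta)\in N_C(\zeta)$. Thus $\langle G(\zeta),\zeta\rangle=0$, and Lemma 3.1 gives $M^T\zeta=-G(\zeta)\in C^\circ$. Therefore $\zeta\in Z$ and $G(\zeta)=M\zeta$. Both parts of (3.4) follow, since $G'-M=o(1)$ between $\zeta$ and $h^0$.

*Step 3: the contradiction.* By (3.3) and (3.4),

$$y^{k+1}=P_C[y^k-\alpha(My^k+e^k)],\qquad e^k=o(1). \tag{3.6}$$

The point $z=P_Z[y^0]$ is fixed by the unperturbed iteration, and $\|I-\alpha M\|^2\le1+\alpha^2\|M\|^2$. Hence $\|y^k-z\|\le\|y^0-z\|+o(1)$. There is thus $r$, independent of $T$, such that

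$$\|(y^{k+1},\nu^k)-(z,-Mz)\|\le r$$

for $k\alpha\le T$ and all large $j$.

Take $g$ from Lemma 2.5. The translated sequence $y^k-g$ also satisfies (3.6), and its term $y^1-g$ lies in a fixed bounded subset of $C$. Pass to a subsequence along which this term converges. Since there is no rotation, every trajectory of (2.1) converges, by Lemma 2.3(c). Lemma 2.4 now provides, within a fixed time, an index with $\|v^k\|\le1/2$. This contradicts $s_k/s_0\to1$. □

**Lemma 3.3** *Let $K$ be polyhedral and $x^*$ rotation-free. There are $\bar\alpha,\rho,c>0$ such that, if $\alpha\le\bar\alpha$, $h^0=x^0-x^*\in C$ and $\|h^0\|\le\rho$, then*

$$\sup_k\|x^k-x^*\|\le2\|h^0\|,\qquad\alpha\sum_ks_k^2\le c\|h^0\|^2,$$

*and $\{x^k\}$ converges to a solution. Under the local error bound, the constants can be chosen so that the convergence is R-linear.*

*Proof* Fix $j$ as in Lemma 3.2, and take $2\rho\le\min\{j^{-3},\varepsilon\}$ and $\alpha\le j^{-3}$. Suppose that $\|h^k\|\le2\|h^0\|$ for $k\le N$, so that these steps follow (2.2). Put

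$$S_N=\alpha\sum_{k=0}^Ns_k^2,\qquad Y_N=\alpha\sum_{k=0}^N\langle G(h^k),h^k\rangle.$$

Apply (3.2) starting from each $h^k$. With $\ell^2$ norms over $0\le k\le N$, Minkowski's inequality gives

$$\|(s_k)\|_2\le2\sqrt m\,s_0+(1-1/j)\|(s_k)\|_2+j\|(w(h^k))\|_2.$$

Since $m\alpha\le j+1$ and $s_0\le L\|h^0\|$, Lemma 3.1 yields

$$S_N\le c_1(\|h^0\|^2+Y_N),$$

with $c_1$ independent of $\alpha$ and $N$. If $2\alpha^2L^2\le1$, summing (2.5) for (2.2) with $y=0$ gives

$$\|h^{N+1}\|^2+2Y_N\le2\|h^0\|^2+2\alpha S_N.$$

If also $2\alpha c_1\le1$, the two inequalities give $\|h^{N+1}\|^2+Y_N\le3\|h^0\|^2$. This closes the induction and shows that $S_N\le4c_1\|h^0\|^2$ for all $N$. Convergence follows from Lemma 2.2.

Under the error bound, $s_{k+m}\le(1-1/j)s_k$ for all $k$. The distance from $x^k$ to the limit is at most $\alpha\sum_{i\ge k}s_i$, which then decays geometrically. □

**Theorem 3.1** *Assume* (A), *and let $K$ be polyhedral. If $x^*\in K^*$ is rotation-free, then for every sufficiently small $\alpha$ it is stable, and* (1.2) *converges to a solution from all starting points in $K$ near $x^*$.*

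*Proof* Fix $\alpha\le\bar\alpha$. As $x^0\to x^*$, we have $x^1\to x^*$ and $s_0\to0$. Hence $x^1\in x^*+C$ for $x^0$ near $x^*$, and Lemma 3.3 applies from $x^1$. □

The converse does not follow from an eigenvalue calculation. A rotation may be centred away from the origin, and as it grows it meets the boundary of $C$. We control this interaction on the time scale of $\alpha^{-2}$ iterations.

**Theorem 3.2** *Assume* (A), *and let $K$ be polyhedral. If there is a rotation at $x^*\in K^*$, then $x^*$ is unstable for every sufficiently small $\alpha$.*

*Proof* Apply Lemma 2.3 to $\mathrm{VI}(M,C)$ at the origin. Then $\Omega$ is a cone and $A\ne0$. Put $Q=A^TA/2$ and $B=M-A$. For $\zeta\in\Omega$, equation (2.1) gives $-B\zeta\in N_C(\zeta)$. Thus $\langle M\zeta,\zeta\rangle=0$ and $M^T\zeta=-M\zeta$. For $\zeta,\zeta'\in\Omega$, the numbers $\langle B\zeta,\zeta'\rangle$ and $\langle B\zeta',\zeta\rangle$ are nonnegative and have zero sum. Therefore

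$$P_WBP_W=0. \tag{3.7}$$

*Step 1: a slow flow with growing amplitude.* Consider

$$\dot\xi=Q\xi-\nu,\qquad\nu\in N_\Omega(\xi). \tag{3.8}$$

This is a Lipschitz perturbation of a maximal monotone flow, so it has a locally Lipschitz solution from each point of $\Omega$ (see [17]). Almost everywhere, $\langle\nu,\xi\rangle=\langle\nu,\dot\xi\rangle=0$. Hence $f=\|A\xi\|^2$ satisfies

$$f'=4\|\dot\xi\|^2,\qquad(\|\xi\|^2)'=f.$$

The cone $\Omega$ contains a ball of radius one in $W$. Averaging its images under $e^{tA}$ gives such a ball whose centre $z$ satisfies $Az=0$. If $Q\xi\neq0$, take the inner product of (3.8) with $z+Q\xi/\|Q\xi\|\in\Omega$. This gives $(\|z\|+1)\|\dot\xi\|\ge\|Q\xi\|$. Consequently $f'\ge4\mu^2f$ for some fixed $\mu>0$. Decrease $\mu$ so that some nonzero $\zeta\in\Omega$ satisfies $\|A\zeta\|\ge\mu\|\zeta\|$.

Fix $\sigma$ with $e^{4\mu^2\sigma}=9$. If $\|A\xi(0)\|\ge\mu\|\xi(0)\|>0$, then

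$$f(\sigma)\ge9f(0),\qquad\mu^2\|\xi(\sigma)\|^2\le f(0)+\tfrac14f(\sigma)\le\tfrac{13}{36}f(\sigma). \tag{3.9}$$

*Step 2: the linearized iteration follows the slow flow.* Let $h^{k+1}=P_C[h^k-\alpha Mh^k]$, with $h^0\in C$ a unit vector, and let $N=\lfloor\sigma/\alpha^2\rfloor$. Since $\|h^{k+1}\|^2\le(1+\alpha^2\|M\|^2)\|h^k\|^2$, the iterates are uniformly bounded for $k\le N$. Also $\Delta^k:=h^{k+1}-h^k=O(\alpha)$.

The approximation in Lemma 2.4 is uniform over bounded sets of starting points, by compactness. Apply it to the $\lfloor T/\alpha\rfloor$ steps preceding $h^k$, and use Lemma 2.3(b). For each $\eta>0$ we obtain $T$ such that, for all small $\alpha$ and all such $h^0$,

$$\operatorname{dist}(h^k,\Omega)\le\eta\qquad(T/\alpha\le k\le N). \tag{3.10}$$

Now let $\alpha\to0$ and $h^0\to\xi(0)\in\Omega$. Lemma 2.4 covers the first $T/\alpha$ steps as well, so $\max_{k\le N}\operatorname{dist}(h^k,\Omega)=o(1)$. Put $y^k=e^{k\alpha A}h^k$ and $\xi^k=\xi(k\alpha^2)$. We show that

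$$y^N\to\xi(\sigma). \tag{3.11}$$

For $\zeta\in\Omega$, projection onto the cone $C$ and the inclusion $-B\zeta\in C^\circ$ give

$$\langle h^{k+1},\zeta\rangle\ge\langle h^k-\alpha Mh^k,\zeta\rangle=\langle h^k,(I+\alpha M)\zeta\rangle\ge\langle h^k,(I+\alpha A)\zeta\rangle.$$

Take $\zeta=e^{-(k+1)\alpha A}\xi^{k+1}$ and use $(I+\alpha A)e^{-\alpha A}=I+\alpha^2Q+O(\alpha^3)$. Express $\xi^{k+1}-\xi^k$ by integrating (3.8). The function $\nu$ is bounded with values in $\Omega^\circ$, and $\operatorname{dist}(y^k,\Omega)=o(1)$, so $\langle y^k,\nu\rangle\le o(1)$. We obtain

$$\langle y^{k+1},\xi^{k+1}\rangle\ge\langle y^k,\xi^k\rangle+2\alpha^2\langle Qy^k,\xi^k\rangle-o(\alpha^2). \tag{3.12}$$

From Step 1,

$$\|\xi^{k+1}\|^2=\|\xi^k\|^2+2\alpha^2\langle Q\xi^k,\xi^k\rangle+O(\alpha^4). \tag{3.13}$$

Next, the projection identity on a cone and $\langle Mh^k,h^k\rangle\ge0$ give

$$\|h^{k+1}\|^2-\|h^k\|^2=-\|\Delta^k\|^2-2\alpha\langle Mh^k,h^{k+1}\rangle\le\alpha^2\|Ah^k\|^2-2\alpha\langle Bh^k,\Delta^k\rangle.$$

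Put $r^k=h^k-P_Wh^k=o(1)$ and $\beta_k=\langle BP_Wh^k,r^k\rangle$. By (3.7),

$$\langle Bh^k,\Delta^k\rangle=\beta_{k+1}-\beta_k+\langle Br^k,\Delta^k\rangle-\langle BP_W\Delta^k,r^{k+1}\rangle=\beta_{k+1}-\beta_k+o(\alpha).$$

Thus

$$\|y^{k+1}\|^2\le\|y^k\|^2+2\alpha^2\langle Qy^k,y^k\rangle-2\alpha(\beta_{k+1}-\beta_k)+o(\alpha^2). \tag{3.14}$$

All remainders are uniform for $k<N$. Add (3.13) and (3.14), subtract twice (3.12), and sum. The $\beta_k$ telescope, so for $k\le N$,

$$\|y^k-\xi^k\|^2\le o(1)+2\|Q\|\alpha^2\sum_{i<k}\|y^i-\xi^i\|^2.$$

The discrete Gronwall inequality proves (3.11).

*Step 3: an expanding cone.* For $\eta>0$ put

$$V=\{h\in C:\ \|Ah\|\ge\mu\|h\|,\ \operatorname{dist}(h,\Omega)\le\eta\|h\|\}.$$

This closed cone is nonzero by the choice of $\mu$. By (3.9), (3.11) and compactness, we can fix $\eta$ so small that, for all small $\alpha$, every unit vector $h^0\in V$ satisfies

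$$\|Ah^N\|>2\|Ah^0\|,\qquad\|Ah^N\|>\mu\|h^N\|.$$

In particular, $\|h^N\|>2\mu/\|A\|$. By (3.10), we also have $\operatorname{dist}(h^N,\Omega)<\eta\|h^N\|$ for all small $\alpha$.

Fix such an $\alpha$. The linearized iteration is positively homogeneous, and its $N$th iterate differs from that of (2.2) by $o(\|h^0\|)$ as $h^0\to0$. The three strict inequalities hold on a compact set of unit vectors. They therefore persist for (2.2) whenever $h^0\in V$ and $0<\|h^0\|\le\rho$, for some $\rho>0$. We also take $\rho$ so small that these $N$ steps agree with (1.2).

Every block of $N$ steps starting at such a point returns to $V$ and at least doubles $\|Ah\|$. Hence every orbit starting in $V\setminus\{0\}$, however close to zero, leaves the ball of radius $\rho$. □

We now pass from local to global convergence.

**Theorem 3.3** *Assume* (A), *let $K$ be polyhedral, and suppose that every solution is rotation-free. For each bounded set $X\subset K$ there are $\bar\alpha,c>0$ such that, for $0<\alpha\le\bar\alpha$ and $x^0\in X$, the sequence* (1.2) *converges to a solution and*

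$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|^2\le c\alpha. \tag{3.15}$$

*Under the local error bound, $\bar\alpha$ can be chosen so that the convergence is R-linear.*

*Proof* Otherwise there is a sequence of runs with $\alpha\to0$ and $x^0\to\hat x\in K$, in which the $i$th run violates one of the conclusions with $c=i$. By Lemmas 2.6(a) and 2.3(c), $\Phi_t(\hat x)$ converges to some solution $x^*$.

By Lemma 2.4, within a fixed time $T$ every late run reaches an index $k$ at which $\|x^k-x^*\|$ and $s_k$ are below any prescribed threshold. We choose the threshold so that $x^{k+1}\in x^*+C$ and $\|x^{k+1}-x^*\|\le\rho$. Lemma 3.3 applies from this point. It gives convergence, the R-linear rate under the error bound, and a contribution $O(\alpha)$ to (3.15).

The preceding steps number at most $T/\alpha+1$ and each has length $O(\alpha)$. They also contribute $O(\alpha)$, with a constant independent of the run. This is a contradiction. □

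**Theorem 3.4** *Assume* (A), *let $K$ be polyhedral, and let $F$ be $C^2$. If one solution is rotation-free, then all are. Thus either the conclusions of Theorem* 3.3 *hold, or each solution is unstable for all sufficiently small steps.*

*Proof* Let $x^*,y^*\in K^*$, $d=y^*-x^*$ and $M_1=F'(y^*)$. From (1.1) and monotonicity, $\langle G(td),d\rangle=0$ for $0\le t\le1$. Hence $d\in\ker\Sigma$, and Lemma 3.1 gives $G(d)=-M^Td=Md$.

Write $G(h)=Mh+R(h)+o(\|h\|^2)$ with $R$ quadratic. For $a,b\in\ker\Sigma$, monotonicity at $ta$ and $tb$ gives

$$t^3\langle R(a)-R(b),a-b\rangle+o(|t|^3)\ge0.$$

Both signs of $t$ are allowed, so the inner product vanishes identically. Its part linear in $b$ gives $\langle R(a),b\rangle=0$. It follows that

$$\langle F(x^*+ta)-F(y^*),ta-d\rangle=o(t^2).$$

Lemma 3.1 at $y^*$ now yields $(M+M_1^T)(ta-d)=o(|t|)$, so $M_1^Ta=-Ma$. Then $\langle M_1a,a\rangle=0$, and hence $M_1a=-M_1^Ta=Ma$. The affine approximations of $F$ at $x^*$ and $y^*$ therefore agree on $x^*+\ker\Sigma$.

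Suppose that $\xi$ is a rotation at $x^*$. Since $(\|\xi\|^2)'=-2\langle\Sigma\xi,\xi\rangle$ and $\xi$ is periodic, it lies in $\ker\Sigma$. By Lemma 2.1, for small $\lambda>0$ the curve $x^*+\lambda\xi$ is a trajectory on $K$ for the affine approximation at $x^*$. It is thus also one for the approximation at $y^*$. Lemma 2.6(a), applied to the latter affine problem, gives a rotation at $y^*$. □

Lemma 3.1 also has consequences without polyhedrality.

**Theorem 3.5** *Assume* (A), *with $K$ any closed convex set. Suppose that one of the following holds at some $x^*\in K^*$:*

(a) *$M$ is symmetric;*

(b) *$F$ is polynomial, and $\langle Ma,b\rangle=0$ for all $a,b\in E:=\ker\Sigma\cap F(x^*)^\perp$.*

*Then, for each bounded set of starting points and all sufficiently small $\alpha$, the sequence* (1.2) *converges to a solution and satisfies* (3.15).

*If the condition on $E$ in* (b) *fails, there is another feasible set, a square, on which $x^*$ is a solution that is unstable for all small $\alpha$.*

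*Proof* Let the starting points lie within distance $r$ of $x^*$, and work on $X=\{x\in K:\|x-x^*\|\le r+1\}$. Put $h=x-x^*$ and

$$q(x)=\langle F(x),h\rangle=\langle G(h),h\rangle+\langle F(x^*),h\rangle.$$

Both summands are nonnegative. We first write $-M^T=Q+B$ with $Q$ symmetric and $\|Bh\|^2\le cq(x)$ on $X$.

In case (a), take $B=0$. In case (b), take $Q=-M^TP_E-P_EM$. Then $B$ vanishes on $E$, so

$$\|Bh\|^2\le c\big(\langle Mh,h\rangle+\langle F(x^*),h\rangle^2\big).$$

The polynomial $\varphi(t)=\langle G(th),h\rangle$ is nondecreasing on $[0,1]$ and vanishes at zero. Markov's inequality for polynomials gives $\langle Mh,h\rangle=\varphi'(0)\le2(\deg F)^2\varphi(1)$. Since $\langle F(x^*),h\rangle$ is bounded on $X$, the required estimate follows.

Put $f(x)=\langle F(x^*),h\rangle+\frac12\langle Qh,h\rangle$. Then $F-\nabla f=w(h)+Bh$, so $\|F-\nabla f\|^2\le c_1q$ on $X$ by Lemma 3.1. If $x^k\in X$ and $\alpha\|Q\|\le1/2$, then (2.3) and Young's inequality give

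$$\tfrac12\alpha s_k^2\le f(x^k)-f(x^{k+1})+\alpha c_1q(x^k).$$

Suppose that $x^0,\dots,x^N\in X$, and put $S_N=\alpha\sum_{k\le N}s_k^2$ and $Y_N=\alpha\sum_{k\le N}q(x^k)$. Summing the last inequality and (2.5), we obtain for small $\alpha$

$$S_N\le c_2(1+Y_N),\qquad\|x^{N+1}-x^*\|^2+2Y_N\le r^2+c_2\alpha^2+2\alpha S_N.$$

For $\alpha$ small independently of $N$, these imply $\|x^{N+1}-x^*\|^2+Y_N\le r^2+1$. Induction gives (3.15), and Lemma 2.2 gives convergence.

Finally, let $a,b\in E$ with $\langle Ma,b\rangle\neq0$. Take a small square centred at $x^*$ in $x^*+\operatorname{span}\{a,b\}$. The critical cone is this plane of directions, and $M$ compresses to a nonzero skew-symmetric map on it. Theorem 3.2 applies. □

**Corollary 3.1** *Under the hypotheses of Theorem* 3.3, *or of case* (a) *or* (b) *of Theorem* 3.5, *Algorithm* 2.1 *halves its step only finitely often. If $F$ is also Lipschitz on $K$, the final run converges to a solution.*

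*Proof* By (3.15), no halving occurs once $\alpha\le\min\{\bar\alpha,\Theta/c\}$. The final run satisfies $\sum s_k^2<\infty$, so Lemma 2.2 applies. □

## 4 Examples

The following examples illustrate the criterion and test its hypotheses. We write $J(x_1,x_2)=(-x_2,x_1)$.

**Example 4.1** Condition (2.8) holds whenever $\dim\ker\Sigma\le1$. This is true at every point for the monotone test problems 4.1, 4.2, 4.5 and 4.6 of [4]. Theorem 3.3 thus justifies $\theta=0$ with a small constant step for all four. The last of them is not cocoercive, since its matrix satisfies $\langle Me_4,e_4\rangle=0$ and $Me_4\ne0$.

For a convex-concave function $\mathcal L$ and $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$, condition (2.8) says that the mixed Hessian vanishes as a bilinear form on $\ker\nabla_{xx}^2\mathcal L\times\ker\nabla_{yy}^2\mathcal L$. It holds, for instance, if one of these two blocks is nonsingular at the saddle point.

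**Example 4.2** The eigenvalues of the Jacobian alone do not decide the constrained problem. Let $F(x)=Jx+\|x\|^2x$ on $K=\{x\in R^2:x_2\ge0\}$. The unique solution is zero, and $M=J$ has eigenvalues $\pm i$. Here $Z=R_+\times\{0\}$ and $D=R\times\{0\}$, so (2.7) has no nonzero solution. Theorem 3.3 gives convergence.

Now let $F(x)=(-x_2,x_1,0)+\|x\|^2x$ on $K=\{x\in R^3:|x_1|\le x_3,\ |x_2|\le x_3\}$. The unique solution is the vertex zero. Every continuous trajectory converges to it, because $(\|x\|^2)'=-2\|x\|^4$. Yet $(\cos t,-\sin t,1)$ is a rotation, so the solution is unstable for every small step.

**Example 4.3** Lipschitz continuity of the Jacobian is the exact smoothness requirement. Let $\varpi$ be a concave nondecreasing modulus of continuity with $\varpi(t)/t\to\infty$ as $t\downarrow0$. We construct a monotone, Lipschitz, $C^1$ mapping on $K=R^2$ whose Jacobian has modulus $O(\varpi)$. Its only zero is the origin and $F'(0)=0$, but (1.2) converges for no $\alpha>0$ and no $x^0\neq0$.

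Choose a smooth nondecreasing $\phi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Fix $\gamma>0$ with $\gamma^2\ge8\max\phi'$. With $r=\|x\|$, put

$$H(x)=\phi(r)^2Jx+\gamma\phi(r)x/r,\qquad H(0)=0.$$

In the polar frame, the symmetric part of $H'$ is

$$\begin{pmatrix}\gamma\phi'&r\phi\phi'\\ r\phi\phi'&\gamma\phi/r\end{pmatrix},$$

which is positive semidefinite. Thus $H$ is monotone. Both $H'$ and $H''$ are bounded.

Set $r_0=1$. Choose $0<r_j\le r_{j-1}/4$ successively so small that the numbers $\epsilon_j=jr_j/r_{j-1}$ decrease and satisfy $\epsilon_j\le2^{-j}\varpi(r_j)$. Define

$$F(x)=\sum_{j\ge1}\epsilon_jr_jH(x/r_j).$$

This mapping is monotone, Lipschitz and $C^1$, with $F'(0)=0$. By concavity, $\epsilon_j\min\{1,t/r_j\}\le2^{-j}\varpi(t)$, so $F'$ has the stated modulus. For $x\ne0$ we have $\langle F(x),Jx\rangle>0$. Hence neither $F(x)$ nor $x-\alpha F(x)$ vanishes.

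On the annulus $r_{j-1}/2\le r\le r_{j-1}$, the terms with index below $j$ vanish, and $\phi=1$ in all the others. There,

$$\|F(x)\|\ge\epsilon_jr,\qquad\langle F(x),x\rangle\le2\gamma\epsilon_jr_jr\le4\gamma\epsilon_j^2r^2/j.$$

It follows that $\|x-\alpha F(x)\|>\|x\|$ on this annulus once $j>8\gamma/\alpha$.

A convergent nonzero orbit would tend to zero and would eventually satisfy $\|x^{k+1}\|\ge\|x^k\|/2$. For large $j$, its last iterate of norm at least $r_{j-1}/2$ would then lie in the annulus. The next iterate would have larger norm, a contradiction.

**Example 4.4** Monotonicity cannot be replaced by the pseudomonotonicity assumed in [4]. The polynomial mapping $F(x)=\|x\|^2Jx$ is pseudomonotone on $R^2$ and has zero Jacobian at its only zero. Nevertheless, $\|x^{k+1}\|^2=\|x^k\|^2+\alpha^2\|x^k\|^6$, so every nonzero orbit is unbounded.

## 5 Conclusion

For problems on polyhedra that satisfy (A), a rotation of the linearized problem is the only obstruction to stable convergence of the projection method with a small constant step. This answers, for that class, the question about $\theta=0$ raised in [4]. Examples 4.3 and 4.4 show that the answer fails for less regular Jacobians and for pseudomonotone mappings.

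Some limits should be kept in mind. The step thresholds come from compactness and are not explicit. Theorem 3.2 asserts instability, not the divergence of every orbit. We do not know whether monotonicity on $K$ alone suffices, and an exact criterion for a fixed nonpolyhedral set remains open.
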